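# ALMOST SURE UNIQUENESS IN CANDECOMP/PARAFAC WITH TWO DEPENDENT COMPONENT MATRICES AND A THIRD OF FULL COLUMN RANK

Claude

*Autonomous unpublished manuscript*

Consider a Candecomp/Parafac decomposition of an $I\times J\times K$ array into $R$ components, with a third component matrix of full column rank. Almost sure uniqueness is well understood when the other two matrices have a joint density, and when they are equal, as in Indscal. We ask what happens under other forms of dependence. If the $R$ pairs of corresponding columns are independent, we obtain a uniqueness bound that is valid for arbitrary distributions. For identically distributed pairs and complex solutions, it is within one of the best possible. If, moreover, each column has a density, then $c$ algebraic relations between the directions of paired columns lower the usual bound $(I-1)(J-1)$ by at most $c(c-1)/2$. For $I=J\geq4$, Indscal is the worst such dependence: uniqueness holds almost surely for $R\leq I(I-1)/2$. Another $I-2$ components are allowed unless some column is, with positive probability, proportional to a fixed linear transform of its partner. For $I=J$, the bound $I(I-1)/2$ also holds if the pairs of corresponding rows are independent and each row has a density.

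Key words: Candecomp, Parafac, Indscal, uniqueness, dependence, trisecant lemma.

## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang (1970) and Harshman (1970) writes the fitted part of a real $I\times J\times K$ array as

$$\underline{\mathbf X}=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r, \tag{1}$$

where $\mathbf a_r,\mathbf b_r,\mathbf c_r$ are the columns of component matrices $\mathbf A,\mathbf B,\mathbf C$. A solution is *essentially unique* if all other solutions arise from it by permuting and rescaling columns. Indscal is the special case $\mathbf A=\mathbf B$. Throughout, $I,J,R\geq2$, and **we assume that $\mathbf C$ has full column rank**. It may depend on $\mathbf A$ and $\mathbf B$ in any way.

If $\mathbf A$ and $\mathbf B$ each have a density, the condition of Kruskal (1977) gives uniqueness with probability 1 for $R\leq I+J-2$. Jiang and Sidiropoulos (2004) and De Lathauwer (2006) showed that uniqueness also follows when $\mathbf U=\tilde{\mathbf A}\bullet\tilde{\mathbf B}$ has full column rank. Here the tilde denotes the matrix of $2\times2$ minors and $\bullet$ the Khatri–Rao product. Stegeman, Ten Berge, and De Lathauwer (2006) studied $\mathbf U$ under two sampling schemes. In the first, $(\mathbf A,\mathbf B)$ has a joint density. In the second, $\mathbf A$ has a density and $\mathbf B=\mathbf A$. They found that the second scheme supports fewer components.

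Larger bounds have since been established for both schemes. With a joint density, almost sure uniqueness holds for $R\leq(I-1)(J-1)$ (Strassen, 1983; Chiantini & Ottaviani, 2012; Domanov & De Lathauwer, 2015). For Indscal it holds for $R\leq I(I-1)/2$ (Domanov & De Lathauwer, 2015; Wang & Seigal, 2024).

The two schemes can have the same marginal distributions, and then they differ only in how $\mathbf B$ depends on $\mathbf A$. Many other dependencies are conceivable. The two loading vectors of a component may be governed by common parameters, or the two modes may describe the same persons as senders and as receivers. This raises the question of the present paper: *how many components can dependence between two modes cost, and can any dependence cost more than Indscal does?*

We consider the following assumptions. In (C3), $[\mathbf a]$ is the direction of $\mathbf a$, and $\Sigma=\mathbb P^{I-1}\times\mathbb P^{J-1}$ is the complex variety of pairs of directions.

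(C1) The pairs $(\mathbf a_r,\mathbf b_r)$, $r=1,\dots,R$, are independent.

(C2) Each $\mathbf a_r$ has a density on $\mathbb R^I$, and each $\mathbf b_r$ has a density on $\mathbb R^J$.

(C3) For each $r$, every subvariety of $\Sigma$ of codimension greater than $c$ contains $([\mathbf a_r],[\mathbf b_r])$ with probability zero.

Assumption (C3) allows at most $c$ algebraic relations between the two directions. A joint density gives $c=0$. Under (C2), it always holds with $c=\min(I,J)-1$, because a subvariety of larger codimension cannot project onto both factors of $\Sigma$. In particular, $\mathbf b_r$ may be any measurable function of $\mathbf a_r$ that has a density.

Section 2 gives a uniqueness bound under (C1) alone. Section 3 shows that under (C1)–(C3) almost sure uniqueness holds for

$$R\leq\rho(c):=(I-1)(J-1)-\frac{c(c-1)}2. \tag{2}$$

The two known bounds are the cases $c=0$ and $c=I-1=J-1$. We also show that (2) is sharp for $I,J\geq3$, with one exception, and that the full loss occurs only when the relations are of a linear type. Section 4 treats $I=J$ with independent pairs of rows, and shows that some independence is needed to get beyond Kruskal's bound.

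The closest earlier tool is the generalized trisecant lemma (Chiantini & Ciliberto, 2002, Proposition 2.6), whose real version is studied by Ranestad, Seigal, and Wang (2024). It states that the span of sufficiently few general points of an irreducible variety contains no further point *of that same variety*. Domanov and De Lathauwer (2016) used it to prove uniqueness within a given parametric family. In our problem the terms $\mathbf a_r\mathbf b_r^T$ come from subvarieties of the rank-one matrices that may differ with $r$, while the competing solutions are unrestricted. The trisecant lemma does not cover this situation, and to our knowledge the question has not been considered before.

Call a vector $\mathbf d$ a *witness* for $(\mathbf A,\mathbf B)$ if it has at least two nonzero entries and $\sum_rd_r\mathbf a_r\mathbf b_r^T$ has rank at most one. We use the following result of Jiang and Sidiropoulos (2004).

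**Lemma 1.** *The solution $(\mathbf A,\mathbf B,\mathbf C)$ is essentially unique among real (complex) solutions if and only if there is no real (complex) witness.*

All our uniqueness statements hold among complex solutions, and hence among real ones.

## 2. Almost Sure Uniqueness for Arbitrary Distributions

Let $\mathcal R$ be the cone of complex $I\times J$ matrices of rank at most one. For a linear space $\mathcal S$ of complex matrices, let $e(\mathcal S)$ be the largest dimension of a subspace of $\mathcal S$ that contains no matrix of rank one. It is nondecreasing in $\mathcal S$. By the projective dimension theorem,

$$e(\mathcal S)=\dim\mathcal S-\dim(\mathcal S\cap\mathcal R). \tag{3}$$

The same holds over any algebraically closed extension of $\mathbb C$, and extending the field does not change $e(\mathcal S)$. Define

$$e_r=\min\{e(\mathcal S):\ \Pr(\mathbf a_r\mathbf b_r^T\in\mathcal S)>0\}.$$

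**Theorem 1.** *Suppose (C1) holds.*

*(i) If $R\leq e_r$ for all $r$, then the CP solution is essentially unique with probability 1.*

*(ii) If the pairs are identically distributed and $R\geq e_1+2$, then with positive probability the solution is not essentially unique among complex solutions.*

Thus only the *linear* constraints on $\mathbf a_r\mathbf b_r^T$ enter the bound. If $\Pr(\mathbf a_r^T\mathbf M\mathbf b_r=0)=0$ for every real $\mathbf M\neq\mathbf O$, then $e_r=(I-1)(J-1)$, just as for a joint density. One random number per component can be enough for this. An example is $a_{ir}=\exp(\lambda_i\theta_r)$ and $b_{jr}=\exp(\mu_j\theta_r)$, where the $IJ$ real sums $\lambda_i+\mu_j$ are distinct and the $\theta_r$ are independent and have no atoms.

Part (ii) is easy. Take $\mathcal S$ attaining $e_1$. With positive probability all terms $\mathbf a_r\mathbf b_r^T$ lie in $\mathcal S$. If they are linearly dependent, there is a witness. Otherwise, their combinations with $\sum d_r=0$ form a subspace of dimension $R-1>e(\mathcal S)$. This subspace contains a rank-one matrix, whose coefficient vector is a witness.

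The proof of (i) occupies the remainder of this section. We first replace the distributions by algebraic varieties. Next, we show that the rank-one matrix given by a minimal witness has fewer degrees of freedom than it has terms, so that it leaves some terms unconstrained. Finally, we differentiate with respect to those terms.

**Lemma 2.** *The distribution $\mu$ of a random point of a complex variety is a countable sum of nonzero measures $\mu_Y$ with the following property. Each $\mu_Y$ is concentrated on an irreducible closed subvariety $Y$, called a carrier, and vanishes on the proper closed subvarieties of $Y$.*

*If a tuple of independent random points lies in a constructible set with positive probability, then that set contains a dense Zariski open subset of some product of their carriers.*

*Proof.* Put $E_{-1}=\emptyset$. As carriers of dimension $t$, take the irreducible $t$-dimensional $Y$ with $\mu(Y\setminus E_{t-1})>0$. Let $\mu_Y$ be the restriction of $\mu$ to $Y\setminus E_{t-1}$, and let $E_t$ be the union of $E_{t-1}$ and these carriers. By induction, every subvariety of dimension less than $t$ lies in $E_{t-1}$ up to a null set. Hence the sets $Y\setminus E_{t-1}$ are disjoint up to null sets, so there are countably many of them, and the induction continues. This proves the first statement.

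By Fubini's theorem, a product of such measures vanishes on the proper closed subvarieties of the product of the carriers. A constructible subset of an irreducible variety either lies in such a subvariety or contains a dense open set. □

It is convenient to work with generic points. Let $\Omega$ be an algebraic closure of the function field of a product of carriers. The coordinate functions, taken in affine charts, form the *generic point* of the product. By Chevalley's theorem, the points that have a witness form a constructible set. If this set is dense, then the generic point has a witness with entries in $\Omega$.

For tuples $x,y$ with entries in $\Omega$, let $F(y)$ be the algebraic closure of $\mathbb C(y)$ in $\Omega$. Let $\operatorname{td}(x\mid y)$ be the transcendence degree of $\mathbb C(x,y)$ over $\mathbb C(y)$. This is the dimension of the *locus* of $x$ over $F(y)$, that is, of the smallest variety defined over $F(y)$ that contains $x$. We use the standard rules

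$$\operatorname{td}(x,x'\mid y)=\operatorname{td}(x\mid y)+\operatorname{td}(x'\mid x,y),\qquad \operatorname{td}(x\mid x',y)\leq\operatorname{td}(x\mid y). \tag{4}$$

Equality in the second rule is symmetric in $x$ and $x'$. When it holds, the locus of $(x,x')$ over $F(y)$ is the product of the two loci.

Suppose that (i) is false. Since $e_r>0$, the columns are nonzero with probability 1. By Lemma 2, there are carriers $Y_1,\dots,Y_R\subseteq\Sigma$ whose generic point has a witness. We now write $(\mathbf a_r,\mathbf b_r)$ for the generic point of $Y_r$ and put $\mathbf Z_r=\mathbf a_r\mathbf b_r^T$. Let $\mathcal S_r$ be the complex span of the matrices $\mathbf a\mathbf b^T$ with $([\mathbf a],[\mathbf b])\in Y_r$. A carrier has positive probability, so

$$e(\mathcal S_r)\geq R\qquad\text{for all } r. \tag{5}$$

Choose a witness with the least number $m$ of nonzero entries. After renumbering, it gives a matrix

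$$\mathbf Z_0=d_1\mathbf Z_1+\dots+d_m\mathbf Z_m,\qquad d_1\cdots d_m\neq0, \tag{6}$$

of rank at most one.

**Lemma 3.** *We have $\mathbf Z_0\neq\mathbf O$. If $\mathbf d$ is scaled so that one entry of $\mathbf Z_0$ equals 1, then $\operatorname{td}(\mathbf Z_0)\leq m-1$.*

*Proof.* If $m=2$, then $\mathbf a_1$ is proportional to $\mathbf a_2$, or $\mathbf b_1$ to $\mathbf b_2$. The two generic points are algebraically independent, so one of the two directions is constant on $Y_1$. Then $\mathcal S_1\subseteq\mathcal R$, contrary to (5). Hence $m\geq3$. If $\mathbf Z_0=\mathbf O$, deleting a term would give a smaller witness.

Each $\mathbf a_r$ with $r\leq m$ lies in the span of the other $\mathbf a_s$ with $s\leq m$. Otherwise, some linear functional would annihilate those vectors but not $\mathbf a_r$. Applying it to (6) shows that the rows of $\mathbf Z_0$ are multiples of $\mathbf b_r^T$. Then $\mathbf Z_0-d_r\mathbf Z_r$ has rank at most one, which again gives a smaller witness.

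The $r$th point is generic over the field generated by the other points. Therefore, the span of the other $\mathbf a_s$ contains every complex vector $\mathbf a$ that occurs in $Y_r$. It follows that the span $\mathcal A$ of $\mathbf a_1,\dots,\mathbf a_m$ has a basis of constant complex vectors. The same is true of the span $\mathcal B$ of $\mathbf b_1,\dots,\mathbf b_m$.

Sylvester's rank inequality applied to (6) gives $\dim\mathcal A+\dim\mathcal B-m\leq1$. Since $\mathbf Z_0$ is a normalized rank-one element of $\mathcal A\otimes\mathcal B$, we obtain $\operatorname{td}(\mathbf Z_0)\leq\dim\mathcal A+\dim\mathcal B-2\leq m-1$. □

From now on, $\mathbf Z_0$ is scaled in this way, all indices lie in $\{1,\dots,m\}$, and $\mathbf Z_T=(\mathbf Z_s)_{s\in T}$.

**Lemma 4.** *There is a proper subset $T$ of $\{1,\dots,m\}$ such that $\operatorname{td}(\mathbf Z_r\mid\mathbf Z_T,\mathbf Z_0)=\dim Y_r$ for every $r\notin T$.*

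*Proof.* Take $T$ maximal subject to $\operatorname{td}(\mathbf Z_0\mid\mathbf Z_T)\leq m-1-|T|$. The empty set satisfies this inequality by Lemma 3, and the full set does not. For $r\notin T$, maximality gives

$$\operatorname{td}(\mathbf Z_0\mid\mathbf Z_T,\mathbf Z_r)\geq m-1-|T|\geq\operatorname{td}(\mathbf Z_0\mid\mathbf Z_T).$$

So equality holds in the second rule of (4). By symmetry, $\operatorname{td}(\mathbf Z_r\mid\mathbf Z_T,\mathbf Z_0)=\operatorname{td}(\mathbf Z_r\mid\mathbf Z_T)=\dim Y_r$. □

Put $F_0=F(\mathbf Z_T)$ and $F_1=F(\mathbf Z_T,\mathbf Z_0)$. Let $W$ be the locus of $\mathbf Z_0$ over $F_0$, and let $w=\dim W$. The tangent space $\mathcal T$ of $W$ at its generic point $\mathbf Z_0$ has dimension $w$ and has a basis with entries in $F_1$. Define the $\Omega$-linear space

$$\mathcal M=\mathcal T+\operatorname{span}(\mathbf Z_1,\dots,\mathbf Z_m),\qquad\dim\mathcal M\leq w+m. \tag{7}$$

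**Lemma 5.** *The space $\mathcal M$ contains $\mathcal S_r$ for every $r\notin T$.*

*Proof.* Let $\delta$ be a derivation of $\Omega$ that vanishes on $F_1$, and let $r\notin T$. Transcendence bases of the function fields of $Y_1,\dots,Y_R$ together form a transcendence basis of $\Omega$. Hence there is a derivation $\partial$ of $\Omega$ over $\mathbb C$ with $\partial\mathbf Z_r=\delta\mathbf Z_r$ and $\partial\mathbf Z_s=\mathbf O$ for $s\neq r$. It vanishes on $F_0$, so $\partial\mathbf Z_0\in\mathcal T$. Applying $\partial$ to (6) yields

$$d_r\,\delta\mathbf Z_r=\partial\mathbf Z_0-\sum_s(\partial d_s)\mathbf Z_s\in\mathcal M.$$

Moreover, $\delta$ annihilates $\mathbf Z_T$ and a basis of $\mathcal T$. Consequently, $\delta\mathcal M\subseteq\mathcal M$.

Consider the basis of $\mathcal M$ in reduced echelon form. The derivative of a basis element lies in $\mathcal M$ and is zero in all pivot positions, so it is zero. This holds for every $\delta$, and $F_1$ is algebraically closed of characteristic zero. Hence the basis has its entries in $F_1$.

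Thus $\mathcal M$ is defined over $F_1$ and contains $\mathbf Z_r$. By Lemma 4, $\mathbf Z_r$ is still a generic point of $Y_r$ over $F_1$. Therefore, $\mathcal M$ contains $\mathcal S_r$. □

Finally, let $\mathcal S$ be spanned by the $\mathbf Z_s$ with $s\in T$ and the $\mathcal S_r$ with $r\notin T$. This space is defined over $F_0$ and contains $\mathbf Z_0$. Hence $\mathcal S\cap\mathcal R$ contains the cone over $W$, which has dimension $w+1$. By Lemma 5, $\mathcal S\subseteq\mathcal M$. For $r\notin T$, (3) and (7) now give

$$e(\mathcal S_r)\leq e(\mathcal S)\leq(w+m)-(w+1)<R.$$

This contradicts (5), and Theorem 1 is proved. □

## 3. Almost Sure Uniqueness for Columns with Densities

In this section we find the smallest value that $e_r$ can take under (C2) and (C3). Recall $\rho(c)$ from (2).

**Theorem 2.** *Let $0\leq c\leq\min(I,J)-1$.*

*(i) If (C1)–(C3) hold and $R\leq\rho(c)$, then the CP solution is essentially unique with probability 1.*

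*(ii) Let (C1)–(C3) hold with $c\geq2$. Suppose that, for all $r$ and all real matrices $\mathbf P,\mathbf Q$ with $c+1$ rows and full row rank, the vectors $\mathbf P\mathbf a_r$ and $\mathbf Q\mathbf b_r$ are linearly independent with probability 1. Then $R\leq\rho(c-1)$ suffices.*

*(iii) Let $I,J\geq3$ and $(I,J,c)\neq(3,3,2)$. Let the first $c+1$ rows of $\mathbf B$ be copies of those of $\mathbf A$, all entries being otherwise independent standard normal. Then (C1)–(C3) hold. If $R>\rho(c)$, then with positive probability the solution is not essentially unique, even among real solutions.*

Part (ii) is sharp as well, since the model in (iii) with $c$ copied rows satisfies its hypothesis. Taking $c=I-1=J-1$ gives the following answer to the question of Section 1.

**Corollary 1.** *Let $I=J\geq4$, and suppose (C1) and (C2) hold. The CP solution is essentially unique with probability 1 for $R\leq I(I-1)/2$. For Indscal with standard normal $\mathbf A$, this bound cannot be raised. If no $\mathbf b_r$ is, with positive probability, proportional to $\mathbf M\mathbf a_r$ for a fixed nonsingular real $\mathbf M$, then the bound rises to $I(I-1)/2+I-2$.*

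To prove (i) and (ii), fix a carrier $Y\subseteq\Sigma$ of one of the pairs. Let $\mathcal S$ be the span of its matrices $\mathbf a\mathbf b^T$. Every linear space of positive probability contains the span of some carrier. By Theorem 1, it therefore suffices to bound $e(\mathcal S)$ from below. Since $\rho$ is nonincreasing, in Lemmas 6 and 7 we let $c$ denote the exact codimension of $Y$, and we put $s=c+1$.

The idea is to magnify $Y$ at a general point until it looks like the model in (iii). By (C2), $Y$ projects onto both factors of $\Sigma$. Its real points are Zariski dense, because they carry $\mu_Y$. So we may choose a smooth real point at which both projections have surjective differentials.

In affine coordinates $(\xi,\eta)$ centered at this point, the tangent space is given by $c$ independent real equations $\mathbf P_0\xi=\mathbf Q_0\eta$. Surjectivity implies that $\mathbf P_0$ and $\mathbf Q_0$ both have full row rank. After real nonsingular transformations of the two modes, the implicit function theorem describes $Y$ near this point as

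$$\mathbf a=(1,\mathbf u,\mathbf v),\qquad\mathbf b=(1,\mathbf u',\mathbf w),\qquad\mathbf u'=\mathbf u+\text{terms of order at least 2 in }(\mathbf u,\mathbf v,\mathbf w). \tag{8}$$

Here $\mathbf u$ and $\mathbf u'$ have length $c$, and $(\mathbf u,\mathbf v,\mathbf w)$ are local coordinates on $Y$.

Replace these coordinates by $(\varepsilon\mathbf u,\varepsilon\mathbf v,\varepsilon\mathbf w)$, and divide all entries of $\mathbf a$ and $\mathbf b$ except the first by $\varepsilon$. The division is again a nonsingular transformation of each mode. As $\varepsilon\to0$, the resulting point tends to

$$\mathbf a=(1,\mathbf u,\mathbf v),\qquad\mathbf b=(1,\mathbf u,\mathbf w). \tag{9}$$

The matrices $\mathbf a\mathbf b^T$ in (9) span the space $\mathcal V$ of matrices whose leading $s\times s$ block is symmetric.

Let $n=IJ-\dim\mathcal S$ be the number of independent bilinear forms that vanish on $Y$. The next proof shows that $n\leq\binom{c+1}2$. This is a bilinear relative of Castelnuovo's bound on the number of quadrics containing a variety, and of the sumset inequality of Ruzsa (1994).

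**Lemma 6.** *We have $e(\mathcal S)\geq\rho(c)$. If $c\geq2$ and $n\leq\binom c2+1$, then $e(\mathcal S)\geq\rho(c-1)$.*

*Proof.* Along a sequence $\varepsilon\to0$, the rescaled copies of $\mathcal S$ converge in the Grassmannian to a space $\mathcal S_0$, which contains $\mathcal V$. Containing no rank-one matrix is an open condition on subspaces, so $e(\mathcal S)\geq e(\mathcal S_0)$. We can write $\mathcal S_0=\mathcal V\oplus\mathcal K_0$, where $\mathcal K_0$ is a space of skew-symmetric matrices supported on the leading block. Its dimension is $\binom s2-n$.

For the first claim, put $\kappa=0$. For the second, put $\kappa=c-1$, which is at most $\dim\mathcal K_0$ by hypothesis. Choose a subspace $\mathcal K\subseteq\mathcal K_0$ of dimension $\kappa$.

Let $\mathbf x_1,\mathbf y_1$ consist of the first $s$ entries of $\mathbf x,\mathbf y$. Then $\mathbf x\mathbf y^T\in\mathcal V\oplus\mathcal K$ if and only if $\mathbf x_1\mathbf y_1^T-\mathbf y_1\mathbf x_1^T\in\mathcal K$. The pairs $(\mathbf x_1,\mathbf y_1)$ for which this difference is zero form a set of dimension $s+1$. A nonzero value is taken on a set of dimension at most 3. So if $\kappa>0$, the remaining pairs form a set of dimension at most $\kappa+3=s+1$.

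Adding the other $I+J-2s$ entries and subtracting one for scaling, we find that $(\mathcal V\oplus\mathcal K)\cap\mathcal R$ has dimension at most $I+J-s$. By (3),

$$e(\mathcal S_0)\geq e(\mathcal V\oplus\mathcal K)\geq IJ-\binom s2+\kappa-(I+J-s)=\rho(c)+\kappa.$$

Since $\rho(c)+c-1=\rho(c-1)$, both claims follow. □

**Lemma 7.** *If $c\geq2$ and $n\geq\binom c2+2$, then there are real $\mathbf P,\mathbf Q$ with $c+1$ rows and full row rank such that $\mathbf P\mathbf a$ and $\mathbf Q\mathbf b$ are linearly dependent throughout $Y$.*

*Proof.* Let $\mathcal G$ be the $n$-dimensional space of real bilinear forms vanishing on $Y$. In the coordinates $(\mathbf u,\mathbf v,\mathbf u',\mathbf w)$, a member of $\mathcal G$ has no constant term, and its linear part is a combination of the $c$ differences $u_i-u_i'$. Hence the members without a linear part form a space of dimension at least $n-c\geq\binom c2-(c-2)$.

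Substituting (8) and comparing terms of order two shows that each such member equals $\mathbf u^T\mathbf N\mathbf u'$ with $\mathbf N$ skew-symmetric. Therefore, on $Y$, the matrix $\mathbf u\mathbf u'^T-\mathbf u'\mathbf u^T$ stays in a fixed linear space $\mathcal N$ of dimension at most $c-2$.

Suppose this matrix is not identically zero. Then every $\mathbf u$ in some open subset of $\mathbb C^c$ lies in the column space of a rank-two member of $\mathcal N$. These planes form a family of dimension at most $c-3$, so their union has dimension at most $c-1$. This is impossible. Hence $\mathbf u'=\lambda\mathbf u$ on $Y$, for a nonzero rational function $\lambda$.

Substituting $\mathbf u'=\lambda\mathbf u$ turns a bilinear form into $G+\lambda G'$. Here $G$ is bilinear in $(1,\mathbf u,\mathbf v)$ and $(1,\mathbf w)$, while $G'$ is bilinear in $(1,\mathbf u,\mathbf v)$ and $\mathbf u$. The pair $(G,G')$ vanishes only for the skew-symmetric forms in $(\mathbf u,\mathbf u')$, which make up a space of dimension $\binom c2$. So $\mathcal G$ yields two linearly independent pairs.

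No nonzero polynomial in $(\mathbf u,\mathbf v,\mathbf w)$ vanishes on $Y$. Thus, in both pairs, $G$ and $G'$ are nonzero and $-G/G'=\lambda$. The two pairs represent the same fraction and are not proportional, so one of them has a nonconstant real common factor $h$.

Since $h$ divides $G'$, it does not involve $\mathbf w$. Since $G$ has degree at most one in $(\mathbf u,\mathbf v)$, the factor $h$ has degree one, and $\ell=-G/h$ is a nonzero linear form in $(1,\mathbf w)$. Also, $\ell'=G'/h$ is a linear form in $(1,\mathbf u,\mathbf v)$. Put $\mathbf P\mathbf a=(\ell',\mathbf u)$ and $\mathbf Q\mathbf b=(\ell,\mathbf u')$. Then $\mathbf Q\mathbf b=\lambda\mathbf P\mathbf a$ on a dense subset of $Y$. Clearly, $\mathbf Q$ has full row rank. So has $\mathbf P$, because otherwise $\mathbf b$ would be confined to a hyperplane. □

Part (i) follows from Lemma 6. For (ii), carriers of codimension less than $c$ satisfy $e(\mathcal S)\geq\rho(c-1)$ by the first claim of Lemma 6. For those of codimension $c$, the hypothesis of (ii) excludes the conclusion of Lemma 7, so the second claim of Lemma 6 applies.

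It remains to prove (iii). Put $s=c+1$ and $\rho=\rho(c)$. The only carrier is the irreducible variety $Y_*$ on which the first $s$ entries of $\mathbf a$ and of $\mathbf b$ form linearly dependent vectors. It has codimension $c$, so (C3) holds, and (C1) and (C2) are obvious. Its dimension is $p=I+J-1-s$, and its span $\mathcal V$ has dimension $p+\rho+1$. We construct a real linear section with many real points by using products of linear forms; compare Ranestad et al. (2024) for Segre–Veronese varieties.

**Lemma 8.** *Under the hypotheses of (iii), some real $(\rho+1)$-dimensional subspace of $\mathcal V$ meets $Y_*$ transversally in at least $\rho+2$ real points.*

*Proof.* Impose the $p$ equations $f_k(\mathbf a)g_k(\mathbf b)=0$, where $f_k$ and $g_k$ are general real linear forms. Choose a set of $t$ indices with $I-s\leq t\leq I-1$. Set $f_k=0$ for these indices and $g_k=0$ for the others.

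This confines $\mathbf a$ and $\mathbf b$ to general subspaces of dimensions $I-t$ and $s+1-(I-t)$. Both subspaces project injectively to the first $s$ coordinates, where their images meet in one line. So we obtain one real point of $Y_*$. The intersection there is transversal by Bertini's theorem, and the unused linear forms do not vanish there. Altogether we obtain

$$N=\sum_{t=I-s}^{I-1}\binom pt$$

distinct points. Transversality also shows that the $p$ equations are independent on $\mathcal V$.

Both $N$ and $\rho$ are symmetric in $I$ and $J$. Raising $J$ by one raises $\rho$ by $I-1$, and raises $N$ by at least $\binom p{I-2}\geq I-1$. So it suffices to check $N\geq\rho+2$ in the smallest cases. For $(I,J,s)=(3,3,1)$, $(3,3,2)$, and $(3,4,3)$, we have $(N,\rho)=(6,4)$, $(6,4)$, and $(7,5)$. For $I=J=s\geq4$, we have $N=2^{s-1}\geq\binom s2+2=\rho+2$. □

The real points of Lemma 8 persist for all nearby real subspaces. By the general position theorem (Arbarello, Cornalba, Griffiths, & Harris, 1985, Chapter III), any $\rho+1$ points of a general section of $Y_*$ of this dimension are linearly independent. Hence there is a nonempty open set of $(\rho+1)$-tuples of real points of $Y_*$ whose span contains a further real rank-one matrix. The first $\rho+1$ components fall in this set with positive probability, and then a real witness exists. This finishes the proof of Theorem 2. □

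The magnification argument also shows that Indscal is the worst case for the rank of $\mathbf U$, provided that the components follow a common analytic model.

**Theorem 3.** *Let $I=J$ and $(\mathbf a_r,\mathbf b_r)=\Phi(\theta_r)$, where $\Phi$ is a real-analytic map on a connected open set and the $\theta_r$ are independent and have densities. Suppose (C2) holds. Then, with probability 1, the rank of $\tilde{\mathbf A}\bullet\tilde{\mathbf B}$ is at least the maximum rank of $\tilde{\mathbf G}\bullet\tilde{\mathbf G}$ over all $I\times R$ matrices $\mathbf G$.*

*Proof.* A nonzero analytic function on a connected open set vanishes only on a null set. Hence all pairs have the same single carrier $Y$, the Zariski closure in $\Sigma$ of the image of $\Phi$. By Lemma 2, the rank of $\mathbf U$ almost surely equals its maximum over $Y^R$.

This rank is unaffected by rescaling columns and by nonsingular transformations of the modes, and it cannot increase in a limit. So the maximum is at least the rank at any $R$ points of the form (9). Taking $\mathbf w=\mathbf v$ gives, up to column scaling, a general $\mathbf G$. □

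Stegeman et al. (2006) conjectured that $\tilde{\mathbf G}\bullet\tilde{\mathbf G}$ generically has full column rank when $R(R-1)/2\leq I^2(I^2-1)/12$, and they checked this by computation for $I\leq9$. Wherever their conjecture holds, it extends to all the models in Theorem 3.

## 4. Almost Sure Uniqueness for Paired Rows

When the first two modes refer to the same $I$ objects, it is natural to sample objects instead of components. Let $I=J$, and let $\alpha_i^T$ and $\beta_i^T$ be the $i$th rows of $\mathbf A$ and $\mathbf B$. In place of (C1)–(C3) we assume:

(D) The pairs $(\alpha_i,\beta_i)$, $i=1,\dots,I$, are independent, and each $\alpha_i$ and each $\beta_i$ has a density on $\mathbb R^R$.

Different components may now be dependent. For instance, (D) allows $\mathbf B=\mathbf A\mathbf M$ for any fixed nonsingular $\mathbf M$.

**Theorem 4.** *If $I=J$, (D) holds, and $R\leq I(I-1)/2$, then the CP solution is essentially unique with probability 1.*

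Indscal with standard normal $\mathbf A$ satisfies (D). By Theorem 2(iii), it is again a worst case for $I\geq4$.

For the proof, suppose that a witness exists with positive probability. Then it does so with some fixed support, of size $m\geq2$. Delete the other columns, which preserves (D). By Lemma 2, we may pass to the generic points $\pi_i=(\alpha_i,\beta_i)$ of carriers in $\mathbb C^m\times\mathbb C^m$, with $\operatorname{td}(\alpha_i)=\operatorname{td}(\beta_i)=m$. There is a nonsingular $\mathbf D=\operatorname{diag}(\mathbf d)$ with $d_1=1$ such that $\mathbf A\mathbf D\mathbf B^T$ has rank at most one. Both $\mathbf A$ and $\mathbf B$ have rank $\min(I,m)$, so Sylvester's inequality gives $m\geq2I-1$.

For a set $T$ of rows and $j\notin T$, define

$$h(j\mid T)=\operatorname{td}(\pi_j)-\operatorname{td}(\pi_j\mid\mathbf d,\pi_T).$$

This counts the conditions imposed on row $j$ by $\mathbf d$ and the rows in $T$. It is nonnegative and nondecreasing in $T$. For any ordering $j_1,\dots,j_I$ of the rows, (4) gives

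$$\sum_{t=1}^Ih(j_t\mid\{j_1,\dots,j_{t-1}\})=\operatorname{td}(\mathbf d)-\operatorname{td}(\mathbf d\mid\pi_1,\dots,\pi_I)\leq m-1. \tag{10}$$

We will find an ordering in which the $t$th term is at least $t-1$. We need the following result of Rosenlicht (1961). Over an algebraically closed field, a nowhere vanishing regular function on a product of two irreducible varieties is a product of functions on the two factors.

**Lemma 9.** *Let $i,j\notin T$ be distinct. If $h(j\mid T\cup\{i\})=h(j\mid T)$, then $h(i\mid T)+h(j\mid T)\geq m-1$.*

*Proof.* Let $V_i$ and $V_j$ be the loci of $\pi_i$ and $\pi_j$ over $F(\mathbf d,\pi_T)$. By hypothesis, the locus of $(\pi_i,\pi_j)$ is $V_i\times V_j$. The vanishing of a $2\times2$ minor of $\mathbf A\mathbf D\mathbf B^T$ therefore gives the identity

$$(\alpha^T\mathbf D\beta)(\alpha'^T\mathbf D\beta')=(\alpha^T\mathbf D\beta')(\alpha'^T\mathbf D\beta)\qquad\text{for all }(\alpha,\beta)\in V_i,\ (\alpha',\beta')\in V_j. \tag{11}$$

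If the left-hand side is identically zero, then so is one factor on the right. By symmetry, we may take this factor to be $\alpha^T\mathbf D\beta'$. Otherwise, $\alpha^T\mathbf D\beta'$ has no zero on the product of the two open sets where the factors on the left are nonzero. It is then a product of a function of $(\alpha,\beta)$ and a function of $(\alpha',\beta')$. In either case, the bilinear form $\mathbf D$ has rank at most one on $\mathcal A\times\mathcal B$, where $\mathcal A$ is spanned by the $\alpha$ occurring in $V_i$ and $\mathcal B$ by the $\beta'$ occurring in $V_j$.

By (4),

$$m-\operatorname{td}(\alpha_i\mid\mathbf d,\pi_T)=h(i\mid T)-\operatorname{td}(\beta_i\mid\alpha_i)+\operatorname{td}(\beta_i\mid\alpha_i,\mathbf d,\pi_T)\leq h(i\mid T).$$

So $\mathcal A$ has codimension at most $h(i\mid T)$. Likewise, $\mathcal B$ has codimension at most $h(j\mid T)$. As $\mathbf D$ is nonsingular, its rank on $\mathcal A\times\mathcal B$ is at least $m-h(i\mid T)-h(j\mid T)$. □

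Starting from $T=\emptyset$, repeatedly add a row $i\notin T$ for which $h(i\mid T)$ is smallest. We claim that $h(j\mid T)\geq|T|$ for all $j\notin T$ at every stage. This is true initially. When $i$ is added, consider a remaining row $j$. Either its value of $h$ increases, or Lemma 9 gives $2h(j\mid T)\geq m-1\geq2I-2$. In the latter case, already $h(j\mid T)\geq I-1\geq|T|+1$. This proves the claim.

Now (10) yields $I(I-1)/2\leq m-1<R$, a contradiction. Theorem 4 is proved. □

Some independence assumption is indispensable. The following observation is in the spirit of Derksen (2013), who showed that Kruskal's inequality is sharp.

**Proposition 1.** *For every $R\geq I+J-1$, there is a joint distribution under which $\mathbf A$ and $\mathbf B$ each have a density and a real witness exists with probability 1.*

*Proof.* It suffices to treat $R=I+J-1$, since independent columns can be appended. Let $[\mathbf A\ \ \mathbf x]$ be a standard normal $I\times(I+J)$ matrix. Given this matrix, let the $J$ rows of $[\mathbf B\ \ \mathbf y]$ be independent standard normal vectors in its null space. The null space is uniformly distributed over the Grassmannian, so $[\mathbf B\ \ \mathbf y]$ has a density. Since $\mathbf A\mathbf B^T=-\mathbf x\mathbf y^T$, the vector of ones is a witness. □

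## 5. Discussion

Table 1 collects the results for $I=J$. In each row, the bound is the largest that holds for all distributions of the kind described. The first and last bounds are classical. The middle two rows follow from Theorems 2 and 4.

TABLE 1.
Largest $R$ for which almost sure uniqueness is guaranteed, when $I=J$ and $\mathbf C$ has full column rank.

| Assumption | Bound | $I=4$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\mathbf A$ and $\mathbf B$ each have a density | $2I-2$ | 6 | 8 | 10 | 12 | 14 | 16 |
| (C1) and (C2), or (D) | $I(I-1)/2$ | 6 | 10 | 15 | 21 | 28 | 36 |
| (C1) and (C2), no linear link as in Corollary 1 | $I(I-1)/2+I-2$ | 8 | 13 | 19 | 26 | 34 | 43 |
| $(\mathbf A,\mathbf B)$ has a joint density | $(I-1)^2$ | 9 | 16 | 25 | 36 | 49 | 64 |

Under the assumptions of the second row, one need not know how the two modes are related. The Indscal bound is safe for unconstrained CP whatever the relation is, and dependence costs at most about half of the components.

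Several matters remain open. Theorem 1 does not decide the case $R=e_1+1$, and its converse part concerns complex solutions only. Theorem 4 is restricted to $I=J$. We have not proved the conjecture of Stegeman et al. (2006) on $\tilde{\mathbf G}\bullet\tilde{\mathbf G}$, and we do not know whether Theorem 3 holds under (C1) and (C2) alone. Finally, our proofs do not give an algorithm for the full range (2). For a joint density, Johnston, Lovitz, and Vijayaraghavan (2023) and Dastidar, Weicht, and Wein (2025) prove that the method based on $\mathbf U$ succeeds for a constant fraction of that range.
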